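\documentclass[journal]{IEEEtran}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{lemma}[theorem]{\indent Lemma}
\newtheorem{proposition}[theorem]{\indent Proposition}
\newtheorem{corollary}[theorem]{\indent Corollary}

\newcommand{\graph}{{\mathcal{G}}}
\newcommand{\code}{{\mathcal{C}}}
\newcommand{\Code}{{\mathsf{C}}}
\newcommand{\ff}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\half}{{\textstyle\frac{1}{2}}}
\newcommand{\quarter}{{\textstyle\frac{1}{4}}}
\newcommand{\bldb}{{\boldsymbol{b}}}
\newcommand{\bldc}{{\boldsymbol{c}}}
\newcommand{\bldf}{{\boldsymbol{f}}}
\newcommand{\bldw}{{\boldsymbol{w}}}
\newcommand{\bldx}{{\boldsymbol{x}}}
\newcommand{\bldy}{{\boldsymbol{y}}}

\title{A Short Proof That Linear Programming Corrects a Fraction of Errors
in Nonbinary Expander Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

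\begin{document}

\maketitle

\begin{abstract}
A short proof is given of Skachek's theorem on linear-programming decoding of
nonbinary expander codes. The proof uses the expander mixing inequality and the
Cauchy--Schwarz inequality, and needs neither a dual witness nor an orientation
of the errors. It applies whenever the normalized second eigenvalue $\gamma$ of
the underlying regular bipartite graph is less than $\sqrt{\delta_A\delta_B}$,
where $\delta_A$ and $\delta_B$ are the relative minimum distances of the
constituent codes. Under the same assumption, a few more lines show that the
decoder corrects every error pattern of relative weight less than
$\half\delta_A\delta_B-\frac{3}{4}\gamma\sqrt{\delta_A\delta_B}$. For small
$\gamma$, this is about twice the fraction in Skachek's theorem.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Expander codes are obtained by writing symbols on the edges of an expander graph
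and imposing a short constituent code at every
vertex~\cite{Tanner},~\cite{SS},~\cite{Zemor}. For bipartite graphs with good
spectral expansion and constituent codes of relative distances $\delta_A$ and
$\delta_B$, the designed relative distance is close to $\delta_A\delta_B$, and
iterative decoders correct nearly half of it~\cite{SR},~\cite{RS}.

Linear-programming (LP) decoding was introduced for binary codes in~\cite{FWK}
and carried over to larger alphabets in~\cite{FSBG}. In~\cite{FMSSW}, it was
shown to correct a constant fraction of adversarial errors in codes on good
vertex expanders. The proof constructs a \emph{dual witness}, and it was later
simplified by Viderman~\cite{Viderman}, who builds the witness from Hall's
theorem.

For binary codes on the edges of a spectral expander, Feldman and Stein~\cite{FS}
reached about a quarter of the designed distance. They derive a dual witness from
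an orientation of the erroneous edges with small in-degrees. Kelley and
Sridhara~\cite{KS} obtained a bound of the same kind by a primal argument, which
still assigns each erroneous edge to one of its endpoints.
Skachek~\cite{Skachek} extended the orientation method to nonbinary codes with two
different constituent codes. His main theorem gives an explicit correctable
fraction, close to $\quarter\delta_A\delta_B$ for good expanders, and he asked
whether LP methods can approach $\half\delta_A\delta_B$.

In this work, we prove Skachek's theorem, with a slightly better bound, without
duality or orientations. To each feasible point of the linear program we attach
a nonnegative vector that records its deviation from the transmitted codeword.
One application of the mixing inequality bounds the second moment of this vector.
By the Cauchy--Schwarz inequality, a small set of errors then carries less than
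half of its mass, so the point cannot be optimal unless the vector is zero. A
second application of the mixing inequality gives a correctable fraction that
tends to $\half\delta_A\delta_B$ as the normalized second eigenvalue $\gamma$ tends
to zero, which answers Skachek's question. Both results assume
$\gamma<\sqrt{\delta_A\delta_B}$, a weaker condition than the one
in~\cite{Skachek}.

Several ingredients come from earlier work. Spectral bounds on the ratio of the
$\ell_1$ and $\ell_2$ norms of a pseudocodeword were proved for binary
parity-check codes by Vontobel and Koetter~\cite{VK}; see also~\cite{KS}. The
passage from such a ratio to exact recovery is standard in compressed
sensing~\cite{KT},~\cite[Sec.~1.4]{GLR}. Our second-moment bound is a
real-valued version of the minimum-distance bound of~\cite{RS}. Spectral distance
proofs were also applied to relaxed codewords in~\cite{JST}, there for the
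sum-of-squares hierarchy. No result of these papers is needed in the proofs below.

Sections~\ref{sec:defs} and~\ref{sec:lp-decoder} recall the code and the decoder.
Section~\ref{sec:criterion} gives a criterion for successful decoding, and
Section~\ref{sec:quarter} completes the proof of Skachek's theorem.
Section~\ref{sec:half} contains the improvement, and Section~\ref{sec:discussion}
compares the bounds.

\section{Code Construction}
\label{sec:defs}

Let $\graph=(A\cup B,E)$ be a connected $\Delta$-regular bipartite graph with
$|A|=|B|=n\ge 2$, so that $|E|=\Delta n$. Let $\gamma\Delta$ be the second largest
eigenvalue of its adjacency matrix. Then $0\le\gamma<1$. We write $E(v)$ for the
set of edges at a vertex $v$, taken in a fixed order.

Let $\code_A$ and $\code_B$ be linear codes of length $\Delta$ over a finite field
$\ff$, with minimum distances $\delta_A\Delta$ and $\delta_B\Delta$. Put
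$\code(v)=\code_A$ for $v\in A$ and $\code(v)=\code_B$ for $v\in B$. The expander
code is
\[
\Code=\left\{\bldc\in\ff^{E} \,:\, (\bldc)_{E(v)}\in\code(v)
\mbox{ for all } v\in A\cup B\right\} .
\]
We use the abbreviations
\[
\delta=\sqrt{\delta_A\delta_B}\;,\qquad
D=\frac{\delta(\delta-\gamma)}{1-\gamma}\;.
\]
The number $D$ is the lower bound of~\cite{RS} on the relative minimum distance of
$\Code$, and we call it the \emph{designed distance}. It is positive exactly when
$\gamma<\delta$.

Throughout, $\Ex$ denotes the average over a uniformly random edge $e=\{u,v\}$,
where $u\in A$ and $v\in B$. Since $\graph$ is regular, $u$ is uniform on $A$ and
$v$ is uniform on $B$. The only property of $\graph$ that we need is the following
standard form of the expander mixing inequality (cf.~\cite{RS}).

\begin{proposition}
\label{prop:mixing}
For all real vectors $(g_u)_{u\in A}$ and $(h_v)_{v\in B}$,
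\[
\Ex[g_uh_v]\le(1-\gamma)\,\Ex[g_u]\,\Ex[h_v]
+\gamma\sqrt{\Ex[g_u^2]\,\Ex[h_v^2]}\;.
\]
\end{proposition}

\begin{IEEEproof}
Let $\bar g,\bar h$ be the means and $s_g,s_h$ the standard deviations. The
$A\times B$ block of the adjacency matrix has largest singular value $\Delta$,
attained on constant vectors, and second singular value $\gamma\Delta$. Hence
$\Ex[g_uh_v]\le\bar g\bar h+\gamma s_gs_h$. By the Cauchy--Schwarz inequality in
$\mathbb{R}^2$, we have
$s_gs_h\le\sqrt{\Ex[g_u^2]\,\Ex[h_v^2]}-\bar g\bar h$.
\end{IEEEproof}

\section{Linear-Programming Decoder}
\label{sec:lp-decoder}

A codeword $\bldc\in\Code$ is sent and a word $\bldy\in\ff^E$ is received. The
error set and its relative size are
\[
S=\{e\in E \,:\, y_e\ne c_e\}\;,\qquad \sigma=|S|/(\Delta n)\;.
\]

The linear program of~\cite{Skachek} has a variable $f_e^{(\alpha)}$ for each
$e\in E$ and $\alpha\in\ff$, and a variable $w_{v,\bldb}$ for each vertex $v$ and
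$\bldb\in\code(v)$. A point $(\bldf,\bldw)$ is feasible if, for every vertex $v$,
\begin{align}
& w_{v,\bldb}\ge0 \mbox{ for all } \bldb\in\code(v)\;,\quad
\sum_{\bldb\in\code(v)}w_{v,\bldb}=1\;, \label{eq:lp-1}\\
& f_e^{(\alpha)}=\sum_{\bldb\in\code(v)\,:\,b_e=\alpha}w_{v,\bldb}
\quad\mbox{for all } e\in E(v),\ \alpha\in\ff\;. \label{eq:lp-2}
\end{align}
In words, each vertex holds a probability distribution on its local codewords, and
the marginal of this distribution on an incident edge $e$ is
$(f_e^{(\alpha)})_{\alpha\in\ff}$. The decoder maximizes
\[
\Phi(\bldf)=\sum_{e\in E}f_e^{(y_e)}\;.
\]
(The objective in~\cite{Skachek} equals $2\Phi(\bldf)-|E|$ at every feasible point,
so it has the same maximizers.) If the optimal $\bldf$ found is integral, the
decoder outputs the word that it represents, and otherwise it reports a failure.

We say that the decoder \emph{succeeds} if every optimal solution has
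$f_e^{(c_e)}=1$ for all $e\in E$. The output is then $\bldc$, however ties are
broken.

\section{Primal Criterion and Unique Solution}
\label{sec:criterion}

For a feasible point $(\bldf,\bldw)$, define its \emph{deviation}
$\bldx=(x_e)_{e\in E}$ and the local and global averages of $\bldx$ by
\[
x_e=1-f_e^{(c_e)}\;,\quad
r_v=\frac1\Delta\sum_{e\in E(v)}x_e\;,\quad
\mu=\Ex[x_e]\;.
\]
These numbers are nonnegative, and $\Ex[r_u]=\Ex[r_v]=\mu$. Let $1_S$ be the
indicator of the event $e\in S$. The next two lemmas are familiar in the binary
case; see~\cite[Def.~7 and Eq.~(4)]{KS}.

\begin{lemma}
\label{lemma:criterion}
If $\Ex[x_e1_S]<\mu/2$ for every feasible point with $\mu>0$, then the decoder
succeeds.
\end{lemma}

\begin{IEEEproof}
The point that puts all weight on $(\bldc)_{E(v)}$ at every vertex $v$ is feasible
and has value $|E|-|S|$. At any feasible point, $f_e^{(y_e)}=1-x_e$ for
$e\notin S$, and $f_e^{(y_e)}\le x_e$ for $e\in S$. Therefore
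\[
\Phi(\bldf)\le|E|-|S|+2\sum_{e\in S}x_e-\sum_{e\in E}x_e\;.
\]
If $\mu>0$, this is less than $|E|-|S|$ by assumption. So every optimal point has
$\bldx=\boldsymbol{0}$.
\end{IEEEproof}

\begin{lemma}
\label{lemma:local}
At every feasible point, each edge $e=\{u,v\}$ with $u\in A$ and $v\in B$ satisfies
\begin{equation}
\delta_Ax_e\le r_u \qquad\mbox{and}\qquad \delta_Bx_e\le r_v\;.
\label{eq:local}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Draw $\bldb\in\code_A$ with probability $w_{u,\bldb}$. By~(\ref{eq:lp-2}), the
expected Hamming distance from $\bldb$ to $(\bldc)_{E(u)}$ is $\Delta r_u$. With
probability $x_e$ we have $b_e\ne c_e$, and then this distance is at least
$\delta_A\Delta$. The same argument applies at $v$.
\end{IEEEproof}

\section{Correcting a Quarter of the Designed Distance}
\label{sec:quarter}

The following lemma is the main step.

\begin{lemma}
\label{lemma:moment}
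If $\gamma<\delta$, then $\Ex[x_e^2]\le\mu^2/D$ at every feasible point.
\end{lemma}

\begin{IEEEproof}
Put $T=\Ex[r_ur_v]$. Since $r_u$ is the average of $x_e$ over the edges at $u$, and
likewise for $v$, inequalities~(\ref{eq:local}) give
\begin{equation}
\begin{aligned}
\Ex[r_u^2]&=\Ex[r_ux_e]\le T/\delta_B\;,\\
\Ex[r_v^2]&=\Ex[x_er_v]\le T/\delta_A\;.
\end{aligned}
\label{eq:norms}
\end{equation}
Proposition~\ref{prop:mixing} now yields $T\le(1-\gamma)\mu^2+\gamma T/\delta$,
that is,
\begin{equation}
T\le\delta^2\mu^2/D\;.
\label{eq:T}
\end{equation}
Finally, the product of the two inequalities in~(\ref{eq:local}) gives
$\delta^2\,\Ex[x_e^2]\le T$.
\end{IEEEproof}

\begin{theorem}
\label{thm:quarter}
If $\gamma<\delta$, then the decoder corrects every pattern of fewer than
$\quarter D\Delta n$ errors.
\end{theorem}

\begin{IEEEproof}
Here $\sigma<D/4$. At a feasible point with $\mu>0$, the Cauchy--Schwarz inequality
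and Lemma~\ref{lemma:moment} give
\[
\Ex[x_e1_S]\le\sqrt{\sigma\,\Ex[x_e^2]}\le\mu\sqrt{\sigma/D}<\mu/2\;.
\]
Apply Lemma~\ref{lemma:criterion}.
\end{IEEEproof}

The main theorem of~\cite{Skachek} is the case of the next corollary in which
$\theta_A$ and $\theta_B$ are the largest positive multiples of $4/\Delta$ below
$\delta_A$ and $\delta_B$, respectively.

\begin{corollary}
\label{cor:skachek}
Let $0<\theta_A<\delta_A$ and $0<\theta_B<\delta_B$, and suppose that
$\gamma\le\half\sqrt{\theta_A\theta_B}$. Then the decoder corrects every pattern of
at most
\[
\frac{\theta_A\theta_B-2\gamma\sqrt{\theta_A\theta_B}}{4(1-\gamma)}\cdot\Delta n
\]
errors in any codeword of $\Code$.
\end{corollary}

\begin{IEEEproof}
Put $\theta=\sqrt{\theta_A\theta_B}$. Then $\gamma<\theta<\delta$ and
$\theta(\theta-2\gamma)\le\theta(\theta-\gamma)<\delta(\delta-\gamma)$, so
Theorem~\ref{thm:quarter} applies.
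\end{IEEEproof}

\section{Using the Mixing Inequality Twice}
\label{sec:half}

The proof of Skachek's theorem is complete. We now replace the Cauchy--Schwarz step
in Theorem~\ref{thm:quarter} by another application of
Proposition~\ref{prop:mixing}, which gains a factor of almost two when
$\gamma/\delta$ is small.

\begin{theorem}
\label{thm:half}
If $\gamma<\delta$, then the decoder corrects every pattern of fewer than
\[
\left(\frac12-\frac{\gamma}{4\delta}\right)D\Delta n
=\frac{(\delta-\gamma)(2\delta-\gamma)}{4(1-\gamma)}\cdot\Delta n
\]
errors.
\end{theorem}

\begin{IEEEproof}
Fix a feasible point with $\mu>0$. For $u\in A$, let
\[
g_u=\min\left\{1,\ \frac{|S\cap E(u)|}{\delta_A\Delta}\right\} .
\]
Then $\Ex[g_u^2]\le\Ex[g_u]\le\sigma/\delta_A$. The sum of $x_e$ over $S\cap E(u)$
is at most $\Delta r_u$, and by~(\ref{eq:local}) it is also at most
$|S\cap E(u)|\,r_u/\delta_A$. So it is at most $\Delta g_ur_u$. Summing over $u$ and
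using~(\ref{eq:local}) again, we get
\[
\Ex[x_e1_S]\le\Ex[g_ur_u]=\Ex[g_ux_e]\le\Ex[g_ur_v]/\delta_B\;.
\]
By~(\ref{eq:norms}) and~(\ref{eq:T}), $\Ex[r_v^2]\le\delta^2\mu^2/(\delta_AD)$.
Hence Proposition~\ref{prop:mixing} gives
\[
\Ex[g_ur_v]\le\frac{\mu}{\delta_A}
\left((1-\gamma)\sigma+\gamma\delta\sqrt{\sigma/D}\right) .
\]
Write $\lambda=\gamma/\delta$ and $\rho=\sigma/D$, so that $\rho<1/2-\lambda/4$ and
$(1-\gamma)D=(1-\lambda)\delta^2$. Since $\sqrt\rho-\rho\le1/4$, the last two
displays yield
\[
\frac{\Ex[x_e1_S]}{\mu}\le(1-\lambda)\rho+\lambda\sqrt\rho
\le\rho+\frac{\lambda}{4}<\frac12\;.
\]
Apply Lemma~\ref{lemma:criterion}.
\end{IEEEproof}

\section{Discussion}
\label{sec:discussion}

The proof in~\cite{Skachek} passes to the dual program, perturbs the costs to get
uniqueness, assigns dual values to the edges, and establishes an orientation of the
errors by path reversal and a case analysis. Here the two one-paragraph lemmas of
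Section~\ref{sec:criterion} and the second-moment bound of
Lemma~\ref{lemma:moment} take the place of these steps. The divisibility conditions
on $\theta_A$ and $\theta_B$, which the orientation requires, disappear. The
linearity of the constituent codes and the size of the alphabet play no role.

The correctable fraction in Theorem~\ref{thm:half} is at least
\[
\half\delta_A\delta_B-{\textstyle\frac34}\gamma\sqrt{\delta_A\delta_B}\;.
\]
Ramanujan graphs~\cite{LPS} have $\gamma\le2\sqrt{\Delta-1}/\Delta$. For fixed
$\delta_A$ and $\delta_B$ and large $\Delta$, the LP decoder on these graphs thus
approaches the fraction $\half\delta_A\delta_B$ attained by the iterative decoders
of~\cite{SR},~\cite{RS}. This is the question raised
in~\cite[Sec.~VII]{Skachek}, and no change to the decoder is needed.

The constant $\half$ cannot be increased in general. For the complete bipartite
graph with the natural ordering of edges, $\gamma=0$ and $\Code$ is the product of
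$\code_A$ and $\code_B$. Its minimum distance is exactly $D\Delta n$, and
Theorem~\ref{thm:half} covers all error patterns of weight less than half of it.
For $0<\gamma<\delta$, we do not know whether the term $\gamma/(4\delta)$ in
Theorem~\ref{thm:half} can be removed.

\end{document}
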